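# A DETERMINISTIC SCALED METHOD FOR NONSINGULAR LINEAR SYSTEMS WITH $n+o(n)$ MATRIX-VECTOR PRODUCTS AND NEARLY LINEAR STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real symmetric positive definite matrix, the scaled ABS class contains a method that cannot break down, stores a few vectors and ends after $d\le n$ matrix-vector products, where $d$ is the dimension of the Krylov space. We extend this result, with a small loss, to every nonsingular matrix over every field. For $1/n\le\varepsilon\le1$, a deterministic algorithm solves the system in exact arithmetic with at most $(1+\varepsilon)d$ products by the matrix or its transpose, in the storage of $O(\varepsilon^{-2}\log^6n)$ vectors. The leading constant one is optimal. Each further right-hand side in the same Krylov space needs at most $\varepsilon d/\log_2n$ products.

*Key words and phrases:* Linear systems, direct methods, scaling of equations, Krylov spaces, breakdown, derandomization.

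## 1. Introduction

Abaffy and Spedicato (1990) introduced the scaled ABS class of finitely terminating methods. We consider it for square systems

$$Ax=b,\qquad A\in F^{n\times n},\quad 0\ne b\in F^n,\quad n\ge2, \tag{1.1}$$

where $F$ is a field and our $A$ is their $A^T$. Given a scaling vector $v_i$ and parameters $z_i,w_i$ with $w_i^TH_iA^Tv_i=1$, a step has the form

$$p_i=H_i^Tz_i,\qquad x_{i+1}=x_i-\frac{v_i^T(Ax_i-b)}{v_i^TAp_i}\,p_i,\qquad H_{i+1}=H_i-H_iA^Tv_iw_i^TH_i. \tag{1.2}$$

In general this takes storage of order $n^2$. Their Theorem 4.2 shows that, for real symmetric positive definite $A$, the choice $z_i=Ax_i-b$, $v_i=p_i$ is well-defined and gives the Hestenes-Stiefel method. Started from zero, this method stores a fixed number of vectors and ends after $d$ matrix-vector products, where

$$d=\dim\operatorname{span}(b,Ab,A^2b,\dots).$$

Symmetry makes the recursion short, and positivity keeps its denominators nonzero. In their Theorem 5.1, on biorthogonalization, the nonvanishing of the denominators is a hypothesis.

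For a general nonsingular matrix the closest published methods are of three kinds.

(i) *Methods that store the Krylov space.* These include GMRES (Saad and Schultz (1986)) and the deterministic algorithm of Wiedemann (1986). They always succeed, but their storage is quadratic.

(ii) *Short recursions with about $2n$ products.* The method of Craig (1955) relies on positivity and can fail over finite fields. Two-sided Lanczos methods can break down incurably, even with look-ahead (Parlett *et al.* (1985)). The new starting vectors of Ye (1994) remove the breakdown but lengthen the recursion.

(iii) *Methods with several random or generic left vectors.* The block Wiedemann algorithm (Coppersmith (1994), Kaltofen (1995)), ML($k$)BiCGSTAB (Yeung and Chan (1999)) and IDR($s$) (Sonneveld and van Gijzen (2008)) reach about $(1+\varepsilon)n$ products. Their number of vectors depends only on $\varepsilon$, but they can fail for particular left vectors.

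We know of no published method that attains the count in (iii) for all nonsingular matrices with $o(n)$ vectors and no random choices, even over the reals. Theorem 5.2 below gives one over every field. With $\varepsilon=1/\log_2n$ it uses $d+O(d/\log n)$ products and polylogarithmically many vectors. Theorem 5.3 shows that $n-1$ products are needed in the worst case, whatever the storage.

Our scaling vectors have the form $(A^T)^jv$, with few generators $v$ and small exponents $j$. Section 2 collects two computational tools. Section 3 joins two partial scalings by means of a projector of ABS type. Section 4 halves the number of generators at a small loss. Section 5 alternates these two operations.

## 2. Representations of Krylov vectors

Arithmetic is exact throughout. A *product* is a multiplication of a vector by the matrix under discussion or by its transpose. An *operation* is any other field operation or zero test. Storage is measured in *vectors* of $n$ field elements and includes all scalars.

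For a matrix $M$ and a vector $y$, let $\mathcal K(M,y)$ be the span of all $M^iy$. The numbers $v^TM^iy$, $i=0,1,\dots$, are the *moments* of $v$ for $(M,y)$.

A *table of length $t$* for $(M,y)$ is a list of monic polynomials $g_1,\dots,g_s$, of degrees $0=\delta_1<\dots<\delta_s<t$, together with the vectors $g_i(M)y$. Its *gap* is $\max_i(\delta_{i+1}-\delta_i)$, where $\delta_{s+1}=t$. If the gap is at most $\gamma$, we can delete entries other than the first for as long as this bound is preserved. Then $\delta_{i+2}-\delta_i>\gamma$ for all $i$, so at most $2t/\gamma+1$ entries remain. We call this *thinning*.

The next statement is the baby-step giant-step device of Paterson and Stockmeyer (1973), with its transpose as in Shoup (1999). Neuenhofen (2015) uses related short representations of Krylov bases.

**THEOREM 2.1.** *Given a table of length $t$ and gap at most $\gamma$, each of the following takes at most $\gamma-1$ products and $O(nt+t^2)$ operations:*

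(a) *computing $g(M)y$ for a polynomial $g$ of degree less than $t$;*

(b) *computing the first $t$ moments of a vector $v$.*

PROOF. Among the polynomials $z^jg_i$, $0\le j<\delta_{i+1}-\delta_i$, there is exactly one of each degree below $t$, and all are monic. For (a), expand $g=\sum c_{ij}z^jg_i$ and apply Horner's rule to $\sum_jM^j\bigl(\sum_ic_{ij}g_i(M)y\bigr)$. For (b), form $(M^T)^jv$ successively for $j<\gamma$ and take scalar products with the table vectors. This gives the numbers $v^TM^jg_i(M)y$, and the moments follow by triangular substitution. ∎

Consider next a matrix made of $\alpha$ stacked Hankel blocks, each with at most $t$ rows and columns. A *Hankel problem* asks for its rank, or for a solution of a consistent system with this matrix or its transpose. We use the following known fact.

> Over any field, a Hankel problem can be solved deterministically with $\alpha^{O(1)}t^2$ operations and $O(\alpha^2t)$ stored field elements.

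Indeed, either kernel of the matrix is the solution space of a matrix Hermite-Padé problem of order $O(t)$, with $O(\alpha)$ unknown polynomials under degree bounds. A right-hand side adds one unknown of degree zero. The iterative algorithm of Beckermann and Labahn (1994) maintains $O(\alpha)$ polynomial vectors of degree $O(t)$. At its end, their multiples by powers of $z$ within the degree bounds form a basis of the solution space.

## 3. Scalings with few generators

Let $V$ be a finite list of vectors, identified with the matrix having them as columns. We say that $V$ *annihilates $x$ to depth $D$* under $M$ if

$$V^TM^jx=0,\qquad 0\le j<D.$$

For positive integers $N,D$, the list $V$ is an *$(N,D)$-cover* of $(M,y)$ if it annihilates $g(M)y$ to depth $D$ for no nonzero polynomial $g$ of degree less than $N$. Thus the scaling vectors $(M^T)^jv$, with $v\in V$ and $j<D$, have rank $N$ against $y,\dots,M^{N-1}y$. In particular these $N$ vectors are independent. Being a rank condition, the property is preserved under field extension.

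The list $V$ is *complete of depth $D$* for $(M,y)$ if $M^Dx=0$ for every $x\in\mathcal K(M,y)$ that it annihilates to depth $D$.

We first turn a cover into a projector. The nested spaces in the proof are those of the IDR theorem (see Sonneveld and van Gijzen (2008)). The construction is that of a deadbeat observer in control theory (see Kailath (1980)).

**THEOREM 3.1.** *Let $V$ be an $(N,D)$-cover of $(M,y)$ with at most $k$ vectors, and let $X=\operatorname{span}(y,\dots,M^{N-1}y)$. There are a vector $q$ and a matrix $U$ with columns in $X$ such that, for $\bar V=(V,q)$, the matrix $H=I-U\bar V^T$ is a projector and*

$$(MH)^DX=0. \tag{3.1}$$

*Suppose that the first $t=N+D$ moments of the vectors in $V$ are known. Then $q$, and the coordinates of the columns of $U$ in the basis $M^iy$, can be found with $D-1$ products, $O(k^2\log 2D)$ Hankel problems with at most $k+1$ blocks, and $k^{O(1)}nt$ further operations.*

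PROOF. The functionals $v^TM^j$, $v\in V$, $j<D$, span the dual of $X$. Hence some combination $q^T$ of them satisfies

$$q^TM^iy=0\quad(i<N-1),\qquad q^TM^{N-1}y=1.$$

One Hankel problem gives its coefficients, and Horner's rule gives $q$ with $D-1$ products. If $x\in X$ and $q^Tx=0$, then $Mx\in X$.

Define

$$G_0=X,\qquad G_{j+1}=M(G_j\cap\ker\bar V^T).$$

Then $G_1\subseteq G_0$, and $G_{j+1}\subseteq G_j$ follows by induction. Moreover,

$$G_j=\{M^jx:\ x\in X,\ \bar V^TM^ix=0\text{ for }i<j\}, \tag{3.2}$$

so $G_D=0$ because $V$ is a cover.

Choose a basis of $\bar V^TG_0$ that contains a basis of every $\bar V^TG_j$. For each basis vector, take the largest $j$ for which it lies in $\bar V^TG_j$, and choose a preimage in $G_j$. Let $U$ send the basis vectors to these preimages and vanish on a complement of $\bar V^TG_0$. Then $U\bar V^TU=U$, so $H$ is a projector. For $x\in G_j$ we have $U\bar V^Tx\in G_j$ and $\bar V^THx=0$. Therefore $MHG_j\subseteq G_{j+1}$, which proves (3.1).

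It remains to compute $U$. In (3.2) the vectors $x,Mx,\dots,M^jx$ all lie in $X$, by the conditions on $q$. So the conditions and the value $\bar V^TM^jx$ involve only the first $N$ moments of $\bar V$, and we may replace the later moments by zeros. The dimension of $\bar V^TG_j$ is then the difference of the ranks of the block Hankel matrices of depths $j+1$ and $j$.

This dimension is nonincreasing and at most $k+1$, so bisection locates its jumps. At each jump, select a maximal set of rows with exponent $j$ that are independent modulo the rows with smaller exponents. Solve the systems with unit right-hand sides on the selected rows and zeros on the earlier ones. This gives a basis of $\bar V^TG_j$ with preimages in $G_j$. Elimination in dimension at most $k+1$ then yields $U$. ∎

We now define the *reduced pair*

$$M'=MH,\qquad y'=(M')^DM^Ny. \tag{3.3}$$

Let $\bar v_a$ be the columns of $\bar V$. Write the columns of $U$ as $u_a(M)y$, with $\deg u_a<N$, and put

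$$f_0=z^N,\qquad f_{i+1}=z\Bigl(f_i-\sum_a\bigl(\bar v_a^T(M')^iM^Ny\bigr)u_a\Bigr). \tag{3.4}$$

**THEOREM 3.2.** *The reduced pair has the following properties.*

(a) *The polynomial $f_i$ is monic of degree $N+i$, and $(M')^iy'=f_{D+i}(M)y$.*

(b) $\dim\mathcal K(M',y')\le\dim\mathcal K(M,y)-N$.

(c) *If $V'$ is an $(N',D')$-cover of $(M',y')$, then $(\bar V,V')$ is an $(N+N',D+D')$-cover of $(M,y)$.*

(d) *If $V'$ is complete of depth $D'$ for $(M',y')$, then $(\bar V,V')$ is complete of depth $D+D'$ for $(M,y)$.*

PROOF. Induction in (3.4) shows that $f_i$ is monic of degree $N+i$ and that $f_i(M)y=(M')^iM^Ny$. This gives (a).

The space $\mathcal K(M,y)$ is invariant under $M'$. Its image under $(M')^D$ is also invariant and contains $y'$. By (3.1) the kernel of this map contains the $N$-dimensional space $X$. This gives (b).

Now let $x=g(M)y$ be annihilated by $(\bar V,V')$ to depth $D+D'$ under $M$. Since $H$ fixes $\ker\bar V^T$,

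$$(M')^jx=M^jx,\qquad 0\le j\le D+D'. \tag{3.5}$$

Write $g=g_0+\sum_ic_if_i$ with $\deg g_0<N$, and let $c(z)=\sum_ic_iz^i$. By (3.1),

$$x':=(M')^Dx=c(M')y'.$$

By (3.5), $V'$ annihilates $x'$ to depth $D'$ under $M'$.

In case (c), if $\deg g<N+N'$, then $\deg c<N'$ and hence $c=0$. Thus $\deg g<N$, and $g=0$ because $V$ is a cover. In case (d) we obtain $(M')^{D'}x'=0$, which by (3.5) means $M^{D+D'}x=0$. ∎

## 4. Reducing the number of generators

Joining two covers roughly doubles the number of generators. Simply discarding half of them can lose half of the rank. We show that suitable linear combinations lose much less, and that they can be found from the moments alone.

Fix a positive integer $r$. Let $e$ be the least positive integer with $|F|^e\ge16re+4$, and put

$$k=2re,\qquad m=2k+1. \tag{4.1}$$

Thus $e=O(\log 2r)$, and $e=1$ if $F$ is infinite. Fix an extension $E$ of $F$ of degree $e$ and a set $C\subseteq E$ of $4m$ elements. These are constants of the algorithm, depending only on $F$ and $r$. If $e>1$, then $|E|=r^{O(1)}$, so $E$ can be found by exhaustive search.

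The proof below uses the kernel-to-image argument for matrix spaces of Flanders (1962). Greedy increase of the rank is also the method of Bläser *et al.* (2018). Here only large increases are accepted, and the Hankel structure turns the resulting approximate maximum into a cover.

**THEOREM 4.1.** *Let $V$ be an $(N,D)$-cover of $(M,y)$ with at most $m$ vectors. Suppose that $N+D=rh$ for an integer $1\le h<N$. From the first $N+D$ moments of $V$ one can find at most $k$ linear combinations of its vectors, with coefficients in $F$, that form an $(N-h,D+h)$-cover. This takes no products, $m^{O(1)}$ Hankel problems over $E$ with $2r$ blocks, and $m^{O(1)}(n+rh)$ further operations.*

PROOF. Put $L=N+D-h$. For $w$ in the $E$-span of $V$, define a linear map on the polynomials $p\in E[z]$ of degree less than $h$ by

$$T_wp=\bigl(w^TM^ip(M)y\bigr)_{0\le i<L}\in E^L.$$

Its matrix is Hankel and is determined by the given moments. For a list $W=(w_1,\dots,w_{2r})$ let

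$$\rho(W)=\dim\sum_i\operatorname{im}T_{w_i}.$$

Start with all $w_i=0$. As long as possible, make a replacement $w_i\leftarrow w_i+cv$, with $c\in C$ and $v\in V$, that raises $\rho$ by at least $h/(4m)$. Since $\rho\le L<rh$, there are at most $4mr$ replacements. Each search for one tests at most $8rm^2$ candidates. Let $W$ be the final list.

We claim that there is a nonzero $p\in E[z]$ of degree less than $h$ such that

$$T_vp\in\sum_i\operatorname{im}T_{w_i}\qquad\text{for all }v\in V. \tag{4.2}$$

The dimension that $w_i$ adds to all the other members of $W$ is at most the dimension it adds to its predecessors. The latter numbers sum to $\rho(W)<rh$. Hence some $w_i$ adds a dimension $a<h/2$ to

$$Y=\sum_{j\ne i}\operatorname{im}T_{w_j}.$$

Let $S$ and $S_v$ be the maps $T_{w_i}$ and $T_v$ taken modulo $Y$. Then $S$ has rank $a$. Let $b_v$ be the rank of the map $\ker S\to\operatorname{coker}S$ induced by $S_v$.

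Choose bases in which $S=\begin{pmatrix}I_a&0\\0&0\end{pmatrix}$. The lower right block of $S_v$ has a nonsingular submatrix $B$ of order $b_v$. Adjoin the first $a$ rows and columns to those of $B$. The corresponding minor of $S+cS_v$ is a polynomial in $c$ of degree at most $a+b_v\le h$. Its lowest term is $c^{b_v}\det B$, so it is nonzero.

The corank of this submatrix at any $c$ is at most the multiplicity of $c$ as a root of the minor. Since $|C|=4m$, some $c\in C$ therefore satisfies

$$\operatorname{rank}(S+cS_v)\ge a+b_v-\frac h{4m}.$$

No further replacement is possible, so $b_v<h/(2m)$. It follows that

$$\sum_{v\in V}b_v<h/2<\dim\ker S.$$

The induced maps thus have a common nonzero kernel element $p$. This proves (4.2).

By (4.2), for each $v\in V$ there are polynomials $p_{vi}$ of degree less than $h$ with

$$v^TM^lp(M)y=\sum_iw_i^TM^lp_{vi}(M)y,\qquad 0\le l<L. \tag{4.3}$$

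Suppose that $\deg g<N-h$ and that $W$ annihilates $g(M)y$ to depth $D+h$. For $j<D$ the polynomial $z^jg$ has degree less than $L$. Hence (4.3) gives

$$v^TM^j(pg)(M)y=\sum_iw_i^TM^jp_{vi}(M)g(M)y=0.$$

Since $\deg(pg)<N$ and $V$ is a cover over $E$, we have $pg=0$, and so $g=0$. Thus $W$ is an $(N-h,D+h)$-cover over $E$.

Finally, expand each $w_i$ in a basis of $E$ over $F$. The $2re=k$ components are $F$-combinations of $V$. Whatever they annihilate is annihilated by $W$, so they form the required cover. ∎

## 5. Generating the scaling and solving the system

Given $1/n\le\varepsilon\le1$, set

$$\lambda=\lceil\log_2n\rceil,\qquad r=\lambda+\lceil(\lambda+2)^2/\varepsilon\rceil, \tag{5.1}$$

and take $k,m$ from (4.1). For $0\le\ell\le\lambda$ put

$$t_\ell=r2^\ell,\qquad D_\ell=(\ell+1)2^\ell,\qquad N_\ell=t_\ell-D_\ell,\qquad \gamma_\ell=\lceil2^\ell/m\rceil. \tag{5.2}$$

We define a recursive procedure. A call of level $\ell$ on a pair $(M,y)$ is to return one of two results.

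(i) A *regular* result consists of an $(N_\ell,D_\ell)$-cover with at most $k$ vectors, and a table of length $t_\ell$ and gap at most $\gamma_\ell$ with at most $2rm+1$ entries.

(ii) A *terminal* result consists of a complete list, and a table of length at most $t_\ell$ and gap at most $\gamma_\ell$ whose last vector is zero.

A call of level $0$ generates $y,My,\dots,M^{r-1}y$ and tests their independence by Gaussian elimination, stopping at the first dependent vector. Let $V$ consist of the unit vectors at the pivot positions. If no dependence occurs, the call returns $V$ and the table of these $r$ vectors as regular. If $M^\delta y$ is the first dependent vector, the call replaces that entry by the minimal polynomial of $y$ and the zero vector. It then returns $V$ and this table as terminal.

A call of level $\ell+1$ proceeds as follows.

(A) Make a call of level $\ell$ on $(M,y)$. If its result is terminal, return it. Otherwise let $V$ be its cover.

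(B) Use the table to obtain the first $t_\ell$ moments of $V$, and apply Theorem 3.1. Use the table to evaluate $M^{N_\ell}y$ and the columns of $U$. Compute $y'$ by (3.3), keeping $M'=MH$ in factored form.

(C) Make a call of level $\ell$ on $(M',y')$. Let $V'$ be the list that it returns.

(D) Use the second table to obtain the moments of $\bar V$ for $(M',y')$. Generate the polynomials (3.4) successively, and replace each polynomial $\sum c_iz^i$ of the second table by $\sum c_if_{D_\ell+i}$. Append the second table to the first.

(E) If the second result was terminal, return $(\bar V,V')$ and the joined table as terminal.

(F) Otherwise use the joined table to obtain the first $t_{\ell+1}$ moments of $(\bar V,V')$. Apply Theorem 4.1 with $h=2^{\ell+1}$, thin the table with the bound $\gamma_{\ell+1}$, and return the result as regular.

**THEOREM 5.1.** *For every pair $(M,y)$ and every $\ell\le\lambda$, the call of level $\ell$ is well-defined and returns a result of type* (i) *or* (ii). *A call of level $\ell+1\le\lambda$ uses at most $(2\ell+5)2^\ell$ products outside its subcalls. A regular call of level $\ell$ uses in all at most*

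$$Q_\ell=(r-1+2\ell+\ell^2/2)\,2^\ell \tag{5.3}$$

*products.*

PROOF. At level $0$ the pivot coordinates determine every vector in the span of the generated vectors. So $V$ is an $(r-1,1)$-cover in the regular case and is complete of depth $1$ in the terminal case. The cost is $r-1$ products in the first case and $\delta=\dim\mathcal K(M,y)$ in the second.

Consider level $\ell+1$. The scalars in (3.4) with $i<D_\ell$ arise while $y'$ is computed, and the others are the moments found in (D). By Theorem 3.2(a), step (D) leaves each polynomial of the second table monic and raises its degree by $N_\ell+D_\ell=t_\ell$. The joined list is therefore a table for $(M,y)$ of gap at most $\gamma_\ell$, and its length is the sum of the two lengths.

Step (E) is justified by Theorem 3.2(d). In step (F), Theorem 3.2(c) gives a $(2N_\ell,2D_\ell)$-cover with at most $m$ vectors. We have

$$2N_\ell+2D_\ell=rh,\qquad 2N_\ell-h=N_{\ell+1}>0,\qquad 2D_\ell+h=D_{\ell+1}.$$

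Hence Theorem 4.1 applies and gives the required cover. Thinning leaves at most $2t_{\ell+1}/\gamma_{\ell+1}+1\le2rm+1$ entries.

Tables are used at most $2k+2$ times in (B), $k+1$ times in (D) and $2k+1$ times in (F). This is at most $3m$ uses, each costing at most $\gamma_\ell-1<2^\ell/m$ products. The vectors $q$ and $y'$ together cost fewer than $2D_\ell$ products. The total is at most $(2\ell+5)2^\ell$. Finally, (5.3) satisfies $Q_0=r-1$ and $Q_{\ell+1}=2Q_\ell+(2\ell+5)2^\ell$. ∎

We can now prove the main result.

**THEOREM 5.2.** *Let $F$ be any field, let $A$ in (1.1) be nonsingular, and let $1/n\le\varepsilon\le1$. Put $d=\dim\mathcal K(A,b)$. There is a deterministic algorithm, which is not given $d$ and accesses $A$ only through products by $A$ and $A^T$, with the following properties.*

(a) *It computes $A^{-1}b$ with at most $(1+\varepsilon)d$ products in total. It uses $nd\,(\lambda/\varepsilon)^{O(1)}$ operations, up to a constant factor, and the storage of $O(\varepsilon^{-2}\log^6n)$ vectors.*

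(b) *From the data retained, it solves $Ax=c$ for any $c\in\mathcal K(A,b)$ with at most $\varepsilon d/\log_2n$ further products. The operation bound is of the same form, and the storage is $O(\varepsilon^{-2}\log^8n)$ vectors.*

PROOF. Make a call of level $\lambda$ on $(A,b)$. Every matrix occurring in the recursion is $A$ multiplied on the right by at most $\lambda$ stored projectors. A product by such a matrix or its transpose therefore costs one product by $A$ or $A^T$ and $O(\lambda kn)$ operations.

Since $N_\lambda>n$, the result is terminal. Follow the terminal calls down to level $0$. The regular first subcalls met on this path have levels

$$\lambda>\ell_1>\dots>\ell_s\ge0,$$

where possibly $s=0$. The path ends with a call of level $0$ on a Krylov space of some dimension $\delta$. Theorem 3.2(b) gives

$$\delta+\sum_iN_{\ell_i}\le d. \tag{5.4}$$

For $\ell<\lambda$ we have $N_\ell\ge(r-\lambda)2^\ell\ge t_\ell/2$. By (5.1) and (5.4),

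$$\sigma:=\sum_i2^{\ell_i}\le\frac{\varepsilon d}{(\lambda+2)^2},\qquad T:=\delta+\sum_it_{\ell_i}\le2d. \tag{5.5}$$

The final table has length $T+1$. Its last polynomial $\phi$ is monic of degree $T$ and satisfies $\phi(A)b=0$. The final list $V$ is complete of depth $\Delta=1+\sum_iD_{\ell_i}$.

Write $\phi=z^a\psi$ with $\psi(0)\ne0$. Since $A$ is nonsingular, $\psi(A)b=0$, and hence

$$A^{-1}b=g(A)b,\qquad g(z)=\frac{1-\psi(z)/\psi(0)}{z}.$$

Evaluate this vector from the table. For use in (b), also compute the first $T+1$ moments of $V$.

If $s=0$, the gap is one, so these computations take no products and the total is $d$. Otherwise the gap is at most $\gamma_{\ell_1}$, and $V$ has at most $s(k+1)+\delta<(\ell_1+2)m$ vectors. These computations then take at most $(\ell_1+2)2^{\ell_1}$ products. Now

$$Q_\ell+(2\ell+5)2^\ell+(\ell+2)2^\ell=N_\ell+(\ell^2/2+6\ell+7)2^\ell\le N_\ell+(\ell+3)^2\,2^\ell.$$

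By Theorem 5.1, (5.4) and (5.5), the total number of products is at most

$$\delta+\sum_iN_{\ell_i}+(\lambda+2)^2\sigma\le(1+\varepsilon)d.$$

Next consider storage. We have $r=O(\varepsilon^{-1}\log^2n)$ and $m=O(r\log n)$. All polynomials and moment sequences have length $O(d)$. At most $\lambda+1$ calls are active at once, and each holds $O(k)$ vectors for its projector and $O(rm)$ table entries from regular subcalls. A terminal table has $O(\lambda rm)$ entries. Step (D) needs only the current $f_i$ and one accumulated polynomial per entry. The Hankel problems need the storage of $O(m^2)$ vectors. The total is

$$O(\lambda rm+m^2)=O(\varepsilon^{-2}\log^6n).$$

For the operation count, a call of level $\ell+1$ that gets past (A) performs $m^{O(1)}nt_\ell$ operations outside its subcalls. This follows from Theorems 2.1, 3.1 and 4.1 and from (3.4), since $\lambda\le m$ and $t_\ell\le2n$. By (5.5), the lengths $t_\ell$ of all regular calls of a fixed level sum to at most $2d$. The calls of level $0$ take $m^{O(1)}nd$ operations together. Summing over the levels proves (a).

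For (b), compute $V^TA^jc$ for $j<\Delta$, with $\Delta-1$ products. Then solve the scaled system

$$V^TA^j\bigl(Ag(A)b-c\bigr)=0,\qquad 0\le j<\Delta, \tag{5.6}$$

for a polynomial $g$ of degree less than $T$. Its matrix consists of moments of $V$, and those not stored follow from the recurrence given by $\phi$. It is a Hankel problem with $O(\lambda m)$ blocks of size $O(d)$, which accounts for the stated storage and operations.

The system is consistent because $A^{-1}c$ lies in $\mathcal K(A,b)$, which is spanned by $b,\dots,A^{T-1}b$. For any solution, completeness gives $A^\Delta(Ag(A)b-c)=0$, so $g(A)b=A^{-1}c$. Evaluating $g(A)b$ takes at most $\sigma$ products. The total is at most

$$\Delta-1+\sigma\le(\lambda+1)\sigma\le\varepsilon d/\log_2n.\qquad∎$$

*Remark 1.* The proof needs $A$ to be nonsingular only on $\mathcal K(A,b)$. The theorem therefore covers every square system that has a solution in its Krylov space. If $A$ is symmetric, only products by $A$ occur.

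*Remark 2.* If $d=n$, part (b) applies to all right-hand sides. The table and the complete list then play the role of the implicit factorization (2.15) of Abaffy and Spedicato (1990), in compressed form. Eberly *et al.* (2007) obtain related block Hankel representations of the inverse from random projections.

A standard adversary argument shows that the leading constant cannot be lowered. For lower bounds on approximate and randomized methods see Dereziński *et al.* (2026).

**THEOREM 5.3.** *Fix a field $F$ and $b\ne0$. A deterministic algorithm that solves (1.1) for all nonsingular $A$, accessing $A$ only through products by $A$ and $A^T$, needs at least $n-1$ products for some $A$.*

PROOF. Let $R$ and $S$ be the spans of the vectors multiplied so far by $A$ and by $A^T$, respectively. We maintain a nonsingular $A$ that agrees with all earlier answers and satisfies $x=A^{-1}b\notin R$. Products by $A^T$ are answered with the current matrix.

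Suppose that $\dim R+\dim S\le n-2$. Let $p$ be either the next vector to be multiplied by $A$ or the output. If $x\in R+\operatorname{span}(p)$, we first modify $A$. The space of vectors $u$ with $Au\perp S$ has dimension at least $\dim R+2$, so it contains some $u\notin R+\operatorname{span}(x)$. Choose $w\perp R$ with $w^Tu=0$ and $w^Tx=1$.

The matrix $A(I+uw^T)$ is nonsingular and agrees with all earlier answers. Its solution is $x-u$, which lies outside $R+\operatorname{span}(p)$. Thus the invariant is preserved, and any output given after at most $n-2$ products can be made wrong. ∎

## 6. Final remarks and conclusions

Symmetry, positivity and the real field can all be removed from the finite termination result for the Hestenes-Stiefel member of the scaled ABS class, without introducing randomness or any assumption against breakdown. The price is a factor $1+\varepsilon$ in the products, access to the transpose, and a polylogarithmic factor in storage and other arithmetic for fixed $\varepsilon$.

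On positive definite systems the Hestenes-Stiefel method remains cheaper. The present algorithm revises its scaling as it proceeds, so it does not generate the iterates of one fixed member of (1.2), and it minimizes no error norm. The results concern exact arithmetic. We make no claim about rounding errors, and the storage bound is an improvement only for very large $n$.

We have not determined whether $(1+\varepsilon)d$ products can be attained deterministically over every field with a number of vectors depending only on $\varepsilon$, or with polylogarithmically many vectors and no transpose.

## REFERENCES

Abaffy, J. and Spedicato, E. (1990). A class of scaled direct methods for linear systems, *Ann. Inst. Statist. Math.*, **42**, 187–201.

Beckermann, B. and Labahn, G. (1994). A uniform approach for the fast computation of matrix-type Padé approximants, *SIAM J. Matrix Anal. Appl.*, **15**, 804–823.

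Bläser, M., Jindal, G. and Pandey, A. (2018). A deterministic PTAS for the commutative rank of matrix spaces, *Theory Comput.*, **14**(3), 1–21.

Coppersmith, D. (1994). Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm, *Math. Comp.*, **62**, 333–350.

Craig, E. J. (1955). The N-step iteration procedures, *J. Math. and Phys.*, **34**, 64–73.

Dereziński, M., Epperly, E. N. and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A. and Villard, G. (2007). Faster inversion and other black box matrix computations using efficient block projections, *Proc. ISSAC 2007*, 143–150.

Flanders, H. (1962). On spaces of linear transformations with bounded rank, *J. London Math. Soc.*, **37**, 10–16.

Kailath, T. (1980). *Linear Systems*, Prentice-Hall.

Kaltofen, E. (1995). Analysis of Coppersmith's block Wiedemann algorithm for the parallel solution of sparse linear systems, *Math. Comp.*, **64**, 777–806.

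Neuenhofen, M. (2015). Short-recurrence and -storage recycling of large Krylov-subspaces for sequences of linear systems with changing right-hand-sides, arXiv:1512.05101.

Parlett, B. N., Taylor, D. R. and Liu, Z. A. (1985). A look-ahead Lanczos algorithm for unsymmetric matrices, *Math. Comp.*, **44**, 105–124.

Paterson, M. S. and Stockmeyer, L. J. (1973). On the number of nonscalar multiplications necessary to evaluate polynomials, *SIAM J. Comput.*, **2**, 60–66.

Saad, Y. and Schultz, M. H. (1986). GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.*, **7**, 856–869.

Shoup, V. (1999). Efficient computation of minimal polynomials in algebraic extensions of finite fields, *Proc. ISSAC 1999*, 53–58.

Sonneveld, P. and van Gijzen, M. B. (2008). IDR($s$): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations, *SIAM J. Sci. Comput.*, **31**, 1035–1062.

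Wiedemann, D. H. (1986). Solving sparse linear equations over finite fields, *IEEE Trans. Inform. Theory*, **32**, 54–62.

Ye, Q. (1994). A breakdown-free variation of the nonsymmetric Lanczos algorithms, *Math. Comp.*, **62**, 179–207.

Yeung, M.-C. and Chan, T. F. (1999). ML($k$)BiCGSTAB: A BiCGSTAB variant based on multiple Lanczos starting vectors, *SIAM J. Sci. Comput.*, **21**, 1263–1290.
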